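# GLOBAL ESTIMATION OF MIXING DENSITIES IN NEGATIVE BINOMIAL AND HYPER-POISSON MODELS WITH UNKNOWN INDEX

Claude

*Autonomous unpublished manuscript*

*Abstract:* A mixing density $g$ on $(0,1)$ whose extension by zero has smoothness $\alpha$ in $L^p$, $1\le p\le\infty$, can be estimated from a negative binomial mixture at the rate $(\log n)^{-\alpha}$ when the index $r$ is known. We determine what happens when $r$ is an unknown point of an interval $[r_-,r^*]\subset(0,\infty)$. Let $a=\alpha+1-1/p$. Over smoothness balls of sufficiently large radius, the model is identifiable if and only if $r^*\le a$. The minimax rate for $r$ is $(\log n)^{-2(a-r^*)}$ if $r^*<a$, and $\log\log\log n/\log\log n$ if $r^*=a$. Under $L^p$-loss with any bounded nonzero weight, the minimax rate for $g$ is the slower of this rate and $(\log n)^{-\alpha}$. These rates, and the corresponding ones for the mixing distribution function, are attained without knowledge of the smoothness. The same minimax rates, with $\log n/\log\log n$ in place of $\log n$, hold for hyper-Poisson mixtures on a bounded interval.

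*Key words and phrases:* Gauss quadrature, identifiability, kernel estimator, mixing density, rate of convergence, unknown dispersion.

## 1. Introduction

Suppose that the counts $X_1,\ldots,X_n$ are drawn independently from

$$f_{r,g}(x)=\int_0^1 f_r(x|\theta)g(\theta)\,d\theta,\qquad f_r(x|\theta)=C_r(\theta)q_r(x)\theta^x,\quad x=0,1,\ldots, \tag{1}$$

where both the mixing density $g$ and the index $r>0$ are unknown. Except in Section 5 and Appendix III the family is the negative binomial,

$$C_r(\theta)=(1-\theta)^r,\qquad q_r(x)=(r)_x/x!,\qquad (r)_x=\Gamma(r+x)/\Gamma(r). \tag{2}$$

Building on Zhang (1995), Loh and Zhang (1996) proved that for known $r$ the optimal $L^p$ rate for a density of smoothness $\alpha$ is $(\log n)^{-\alpha}$. In applications $r$ is a dispersion parameter and is seldom known. It may seem that it cannot be estimated either, because a mixture with index $r$ is also a mixture with any larger index. However, the smoothness condition of Loh and Zhang is imposed on the extension of $g$ by zero, so it limits the mass of $g$ near the origin. They use this to control the boundary bias. We ask whether the same condition makes knowledge of $r$ unnecessary, and at what price.

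The answer depends on how the largest admissible index $r^*$ compares with $a=\alpha+1-1/p$. For the classes defined by (3) and (4) below, the minimax rates are as follows.

| | index $r$ | density $g$ |
|---|---|---|
| $r^*\le a-\alpha/2$ | $(\log n)^{-2(a-r^*)}$ | $(\log n)^{-\alpha}$ |
| $a-\alpha/2<r^*<a$ | $(\log n)^{-2(a-r^*)}$ | $(\log n)^{-2(a-r^*)}$ |
| $r^*=a$ | $\log\log\log n/\log\log n$ | $\log\log\log n/\log\log n$ |
| $r^*>a$ | not identifiable | not identifiable |

Section 2 gives an estimator of the index, and Section 3 gives kernel estimators of the mixing density and distribution. Section 4 provides matching lower bounds. Section 5 treats a family with unknown dispersion that contains the Poisson. The upper bounds are proved in Appendix I, the lower bounds in Appendix II, and the result of Section 5 in Appendix III.

The mechanism is simple to describe. Raising the index by $\Delta$ without changing the law of the data puts mixing mass of order $\Delta t^r$ in $[0,t]$. The smoothness class allows mass of order $t^a$ there, and a sample of size $n$ resolves the origin down to $t\asymp(\log n)^{-2}$. The resulting uncertainty about $r$ affects $g$ everywhere. In particular, the table is unchanged if the loss is measured only on an interior subinterval.

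The rate theory for mixing densities of counts has been developed for known families by Hengartner (1997), Loh and Zhang (1997) and Roueff and Rydén (2005), and recently for binomial mixtures by Lee and Kennedy (2026). The closest work with an unknown family is Ishwaran (1999). He showed that the finite-dimensional parameter cannot be estimated at the rate $n^{-1/2}$ in a class of semiparametric mixtures that includes the gamma and the negative binomial. We have not found minimax rates or identifiability thresholds for (1) over smoothness classes in the literature. The nesting of the models in $r$ is known; see Wang (2010) and Powers and Xu (2025), the latter for conversions of mixing densities between indices.

Related phenomena occur in continuous models. Heckman and Singer (1984) identified the shape of a Weibull mixture through a moment condition, and Ishwaran (1996) studied rates under such conditions. Butucea and Matias (2005) showed that an unknown noise level can slow down deconvolution. Our estimator of $r$ follows the one-sided principle of Donoho (1988). Gauss quadrature, which we use for the lower bounds, is a familiar tool for mixtures; see Wu and Yang (2020).

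We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$, and $\alpha=\alpha'+\alpha''$ with $\alpha'$ an integer and $0<\alpha''\le1$. The primitive of $g$ is $G(\theta)=\int_{-\infty}^\theta g$, and similarly for other letters. The notation $f_{r,H}$ is also used when $H$ is a distribution on $[0,1)$ or an integrable function. The weight $w$ is bounded, vanishes outside $(0,1)$, and is not zero almost everywhere. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that do not depend on $n$ or on the point of the parameter set. Throughout, $n$ is sufficiently large.

## 2. Estimating the Index

Functions on $(0,1)$ are extended by zero. For $\alpha>0$ and $1\le p\le\infty$ let

$$|g|_{\alpha,p}=\sup_{t>0}t^{-\alpha''}\big\|g^{(\alpha')}(\cdot+t)-g^{(\alpha')}\big\|_p, \tag{3}$$

where $g^{(\alpha')}$ is the weak derivative on the whole line. Let $\mathcal G$ be the set of densities on $(0,1)$ with $|g|_{\alpha,p}\le M$. Up to a factor 2 in $M$, this is the class (13) of Loh and Zhang (1996) with unit weight. We assume that $M$ is large enough that

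$$|g_0|_{\alpha,p}<M\quad\text{for some }C^\infty\text{ density }g_0\text{ with compact support in }(0,1). \tag{4}$$

Fix $0<r_-<r^*\le r_+<\infty$. The parameter set is $\Omega=[r_-,r^*]\times\mathcal G$. The estimators in this section and the next use the crude bounds $r_-$ and $r_+$, but not $r^*$, $\alpha$, $p$, $M$ or $w$. With $a=\alpha+1-1/p$, define

$$\varepsilon(L)=\begin{cases}L^{-2(a-r^*)},& r^*<a,\\ \log\log L/\log L,& r^*=a,\\ 1,& r^*>a,\end{cases}\qquad\quad \varepsilon_n=\varepsilon(\log n). \tag{5}$$

The map $\phi_u(\theta)=u\theta/(1-\theta+u\theta)$ multiplies the odds $\lambda=\theta/(1-\theta)$ by $u$. Let $D_u$ denote the operation of taking the image of a distribution or density under $\phi_u$. For $r<s$, let $U$ have the beta density

$$b_{r,s}(u)=\frac{(s-r)\Gamma(s)}{\Gamma(r)\Gamma(1+s-r)}\,u^{r-1}(1-u)^{s-r-1},\qquad 0<u<1. \tag{6}$$

The product of $U$ and an independent gamma variable of shape $s$ is a gamma variable of shape $r$. Hence $E(1+Ut)^{-s}=(1+t)^{-r}$. Since the generating function of $f_r(\cdot|\theta)$ is $\{1+\lambda(1-z)\}^{-r}$, we obtain

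$$f_r(x|\theta)=Ef_s(x|\phi_U(\theta)),\qquad f_{r,H}=f_{s,\,ED_UH}. \tag{7}$$

Thus the models increase with the index, and we estimate $r$ by the least index that fits the data. Let $f_n$ be the relative frequency function, and put $d(f,\tilde f)=\sup_x|\sum_{y\ge x}\{f(y)-\tilde f(y)\}|$ and $\delta_n=(\log n/n)^{1/2}$. Define

$$\hat r_n=\inf\{s\in[r_-,r_+]:\ d(f_n,f_{s,H})\le\delta_n\text{ for some distribution }H\text{ on }[0,1)\}, \tag{8}$$

with $\hat r_n=r_+$ if the set is empty. No smoothness is required of $H$.

**Theorem 1.** (i) *For every $r\in[r_-,r_+]$ and every mixing distribution on $[0,1)$, $P\{\hat r_n>r\}\le2n^{-2}$.*

(ii) *If $r^*\le a$, then $\sup_\Omega E_{r,g}|\hat r_n-r|=O(\varepsilon_n)$.*

## 3. Kernel Estimators

The classical unbiased estimator of $\theta^j$ in a power series family (Roy and Mitra (1957)) is

$$\psi_{s,j}(x)=\frac{q_s(x-j)}{q_s(x)}I\{x\ge j\},\qquad \sum_x\psi_{s,j}(x)f_s(x|\theta)=\theta^j. \tag{9}$$

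Let $k$ be a real even function whose Fourier transform is $C^\infty$, equals 1 near the origin, and vanishes outside $[-1,1]$. Put $k_c(y)=ck(cy)$ and $c_n=(\log n)/4$, and define

$$K_{n,s}(x,\theta)=\sum_{j=0}^x\frac{(-1)^j}{j!}\,k_{c_n}^{(j)}(\theta)\,\psi_{s,j}(x). \tag{10}$$

Since $k$ is entire, (9) gives $\sum_xK_{n,s}(x,\theta)f_s(x|y)=k_{c_n}(\theta-y)$. This is a variant of the Fourier kernel of Zhang (1995) that avoids division by $C_s(\theta)$. Our estimators are

$$\hat g_n(\theta)=n^{-1}\sum_{i=1}^nK_{n,\hat r_n}(X_i,\theta),\qquad \hat G_n(\theta)=\int_{-\infty}^\theta\hat g_n(y)\,dy. \tag{11}$$

**Theorem 2.** *If $r^*\le a$, then*

$$\sup_\Omega E_{r,g}\|w(\hat g_n-g)\|_p=O\{\varepsilon_n+(\log n)^{-\alpha}\},$$

$$\sup_\Omega E_{r,g}\|w(\hat G_n-G)\|_p=O\{\varepsilon_n+(\log n)^{-\alpha-1}\}.$$

## 4. Optimal Rates of Convergence

Consider the minimax risks

$$R_n^{\rm ind}=\inf_{\tilde r}\sup_\Omega E_{r,g}|\tilde r-r|,\qquad R_n=\inf_{\tilde g}\sup_\Omega E_{r,g}\|w(\tilde g-g)\|_p,$$

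$$R_n^{\rm cdf}=\inf_{\tilde G}\sup_\Omega E_{r,g}\|w(\tilde G-G)\|_p. \tag{12}$$

**Theorem 3.** *Suppose* (4) *holds. Then*

$$R_n^{\rm ind}\asymp\varepsilon_n,\qquad R_n\asymp\varepsilon_n+(\log n)^{-\alpha},\qquad R_n^{\rm cdf}\asymp\varepsilon_n+(\log n)^{-\alpha-1}.$$

*The map $(r,g)\mapsto f_{r,g}$ is one-to-one on $\Omega$ if and only if $r^*\le a$.*

**Corollary 1.** *Suppose* (4) *holds. The known-index rate $(\log n)^{-\alpha}$ for $g$ is attainable over $\Omega$ if and only if $r^*\le\alpha/2+1-1/p$. The known-index rate $(\log n)^{-\alpha-1}$ for $G$ is attainable if and only if $r^*\le(\alpha+1)/2-1/p$.*

**Example 1.** (Lipschitz derivative) Let $\alpha=2$ and $p=\infty$, so that $a=3$. The optimal rate for $g$ is $(\log n)^{-2}$ when $r^*\le2$, and $(\log n)^{-1}$ when $r^*=5/2$. At $r^*=3$ it is $\log\log\log n/\log\log n$, and beyond 3 there is no consistent estimator.

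The least favourable pairs are obtained from (7). Let $s=r^*$ and $r=s-\Delta$. The pairs $(r,g_0)$ and $(s,ED_Ug_0)$ give the same law. However, $ED_Ug_0$ behaves like $\Delta\theta^{r-1}$ at the origin, so it lies outside $\mathcal G$ when $r<a$. We therefore replace $U$ by a variable $V$ distributed according to the $m$-point Gauss quadrature rule for $b_{r,s}$, with $m\asymp\log n$, and take

$$g_1=ED_Vg_0. \tag{13}$$

This is automatically a density. The first $2m-1$ moments of $V$ and $U$ agree, which makes the change statistically invisible. On the other hand $V\gtrsim m^{-2}$, which removes the singularity.

## 5. The Hyper-Poisson Case

The hyper-Poisson family of Bardwell and Crow (1964) is given by (1) with

$$q_r(x)=\Lambda^x/(r)_x,\qquad 1/C_r(\theta)=\sum_xq_r(x)\theta^x,\qquad 0\le\theta\le1, \tag{14}$$

where $0<\Lambda<\infty$ is known. At $r=1$ it is the Poisson family with mean $\Lambda\theta$. It is underdispersed for $r<1$ and overdispersed for $r>1$.

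**Theorem 4.** *Suppose* (4) *holds, and let $L_n=\log n/\log\log n$. For the family* (14),

$$R_n^{\rm ind}\asymp\varepsilon(L_n),\qquad R_n\asymp\varepsilon(L_n)+L_n^{-\alpha},\qquad R_n^{\rm cdf}\asymp\varepsilon(L_n)+L_n^{-\alpha-1}.$$

*The model is identifiable on $\Omega$ if and only if $r^*\le a$.*

**Example 2.** (Poisson or underdispersed) Let $r^*=1$. The model is identifiable exactly when $\alpha\ge1/p$. The rate $(\log\log n/\log n)^\alpha$ that Loh and Zhang (1996) obtained for Poisson mixtures remains attainable exactly when $\alpha\ge2/p$.

**Remark.** The upper bounds in Theorem 4 are proved for a minimum distance estimator that uses $\Omega$. We do not claim adaptivity in this case.

## Appendix I. Proofs of the Upper Bounds

In all three appendices $l$ is a fixed integer with $l\ge\max(\alpha,r_+)+2$.

**Lemma 1.** *Suppose $g$ vanishes outside $[0,1]$ and $|g|_{\alpha,p}\le M$. Put $\gamma=\alpha/(\alpha+1)$.*

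(i) $\|g\|_p\le M$, *and both $\int_0^t|g|$ and $\int_{1-t}^1|g|$ are at most $Mt^a$.*

(ii) $\|k_c*g-g\|_p\lesssim c^{-\alpha}$ *and* $\|k_c*G-G\|_p\lesssim c^{-\alpha-1}$.

(iii) $\|D_ug\|_p\le u^{1/p-1}\|g\|_p$ *for $0<u\le1$, and* $\|D_ug-g\|_p\lesssim(1-u)^\gamma$ *for $1/2\le u\le1$.*

**Proof.** The difference of $g$ of order $\alpha'+1$ with step $-t$ has $L^p$ norm at most $Mt^\alpha$, and it equals $\pm g$ on $(0,t)$. The same holds with step $t$ on $(1-t,1)$. Hölder's inequality now gives (i). Part (ii) follows from Taylor's formula and Minkowski's inequality, since $k$ decreases rapidly, integrates to 1, and has vanishing moments of all positive orders.

The first claim in (iii) follows from $\phi_u'\ge u$. For the second, let $v=k_c*g$ with $c\ge1$. On $(0,1)$ we have $D_uv=(v\circ\phi_u^{-1})(\phi_u^{-1})'$. For $1/2\le u\le1$, its derivative in $u$ has $L^p(0,1)$ norm $\lesssim\|v\|_p+\|v'\|_p\lesssim c$. Therefore $\|D_ug-g\|_p\lesssim c^{-\alpha}+c(1-u)$. Take $c=(1-u)^{-1/(\alpha+1)}$. ∎

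**Lemma 2.** *For $s\in[r_-,r_+]$ and probability functions $f,\tilde f$, we have $0\le\psi_{s,j}\lesssim j+1$ and*

$$\Big|\sum_x\psi_{s,j}(x)\{f(x)-\tilde f(x)\}\Big|\lesssim(j+1)\,d(f,\tilde f). \tag{15}$$

**Proof.** For $x\ge j\ge1$, $\psi_{s,j}(x)=\prod_{i=x-j+1}^xi/(i+s-1)$. This is monotone in $x$, tends to 1, and is at most $j/s$ at $x=j$. So the total variation of $\psi_{s,j}$ is at most $1+2j/s$. Now sum by parts. ∎

We shall use Jackson's kernel in the form $J_m(\sin^2y)=\{\sin(my)/(m\sin y)\}^{2l}$. Here $J_m$ is a polynomial of degree $l(m-1)$, and

$$0\le J_m(\theta)\le\min\{1,(m^2\theta)^{-l}\}\ \text{ on }[0,1],\qquad J_m\ge(2/\pi)^{2l}\ \text{ on }[0,m^{-2}]. \tag{16}$$

All its zeros are positive, so the absolute values of its coefficients sum to $J_m(-1)\le(3+2\sqrt2)^{lm}\le6^{lm}$. By (16) and Lemma 1(i), $\int J_m|g|\lesssim m^{-2a}$ for $g$ as in Lemma 1.

**Proof of Theorem 1.** Let $A_n$ be the event that $f_n$ is within $d$-distance $\delta_n$ of the true probability function. The inequality of Massart (1990) gives $P(A_n^c)\le2\exp(-2n\delta_n^2)=2n^{-2}$. On $A_n$ we have $\hat r_n\le r$, which proves (i).

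For (ii), work on $A_n$. Let $s<r$ and $H$ satisfy the condition in (8), and put $\Delta=r-s$. Let $U$ have density $b_{s,r}$ and let $\tilde H=ED_UH$. By (7), $f_{r,\tilde H}=f_{s,H}$, so $d(f_{r,\tilde H},f_{r,g})\le2\delta_n$. Integrating $b_{s,r}$ over $(0,y/2)$ gives

$$P\{U\le y\}\gtrsim\Delta y^s,\qquad 0\le y\le1. \tag{17}$$

Since $\phi_u(\theta)\le u/(1-\theta)$, it follows that for $t\le1$

$$\tilde H([0,t])\ge\int P\{U\le t(1-\theta)\}\,dH(\theta)\gtrsim\Delta t^sf_{s,H}(0)\gtrsim\Delta t^s.$$

The last step uses $f_{s,H}(0)\ge f_{r,g}(0)-2\delta_n$ and $f_{r,g}(0)=\int(1-\theta)^rg\gtrsim1$, which follows from Lemma 1(i).

Take $m=\lfloor(\log n)/(8l)\rfloor$, so that $6^{lm}\le n^{1/4}$. By (9) and (15),

$$\Big|\int J_m\,d\tilde H-\int J_mg\Big|\lesssim m6^{lm}\delta_n\lesssim n^{-1/5}.$$

With (16) this yields $\Delta m^{-2s}\lesssim\int J_m\,d\tilde H\lesssim m^{-2a}$, that is,

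$$\Delta\lesssim m^{-2(a-s)}=m^{-2(a-r)}m^{-2\Delta}. \tag{18}$$

Letting $s$ decrease to $\hat r_n$ shows that (18) holds for $s=\hat r_n$.

If $r^*<a$, (18) gives $\Delta\lesssim\varepsilon_n$. If $r^*=a$, it gives $\Delta\lesssim m^{-2\Delta}$. This forces $\Delta\le\log\log m/\log m$ for large $m$, because otherwise $m^{-2\Delta}\le(\log m)^{-2}$. The event $A_n^c$ contributes $O(n^{-2})$ to the risk. ∎

For Theorem 2 we need to run (7) backwards. Formula (6) makes sense for $s>\max(0,r-1)$, and we define

$$T_{r,s}g=g+\int_0^1(D_ug-g)\,b_{r,s}(u)\,du. \tag{19}$$

For $s>r$ this is $ED_Ug$. For $s<r$ it is a fractional derivative in Marchaud's form (Samko, Kilbas and Marichev (1993)), and it need not be positive.

**Lemma 3.** *Let $g$ be as in Lemma 1, $r,s\in[r_-,r_+]$ and $c\ge1$. Suppose $|s-r|\le\gamma/2$ and $|s-r|\lesssim c^{-2(a-r)}$. Then the integral in* (19) *converges absolutely in $L^1$, and*

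$$\|T_{r,s}g-g\|_1\lesssim|s-r|,\qquad\|k_c*(T_{r,s}g-g)\|_p\lesssim|s-r|+c^{-\alpha}. \tag{20}$$

*Moreover $f_{s,T_{r,s}g}=f_{r,g}$.*

**Proof.** We have $|b_{r,s}(u)|\lesssim|s-r|u^{r-1}(1-u)^{-1-\gamma/2}$. By Lemma 1(iii), the part of (19) with $u\ge1/2$ is $O(|s-r|)$ in $L^p$, and hence in $L^1$. The part with $u<1/2$ is $O(|s-r|)$ in $L^1$ because $\|D_ug\|_1=\|g\|_1$.

For the second inequality put $\eta=\min(r_-,\alpha/2)$ and $\nu=1-1/p-r+\eta$. Young's inequality, applied in the two possible ways, gives

$$\|k_c*D_ug\|_p\lesssim\min(1/u,c)^{1-1/p}\le u^{\eta-r}c^{\max(\nu,0)}.$$

So the part with $u<1/2$ contributes $O(|s-r|c^{\max(\nu,0)})$. This suffices if $\nu\le0$. If $\nu>0$, then $a-r=\alpha+\nu-\eta$ gives $|s-r|c^\nu\lesssim c^{-2\alpha-\nu+2\eta}\le c^{-\alpha}$.

Finally, (7) shows that for $s>r$

$$f_r(x|\theta)=f_s(x|\theta)+\int_0^1\{f_s(x|\phi_u(\theta))-f_s(x|\theta)\}\,b_{r,s}(u)\,du. \tag{21}$$

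Here $f_s(x|\phi_u(\theta))=q_s(x)(u\lambda)^x(1+u\lambda)^{-x-s}$. For fixed $x$ this is analytic in $s$, bounded in $u\in(0,1]$, and Lipschitz in $u\in[1/2,1]$. The bounds are uniform in $\theta$ and locally uniform in $\operatorname{Re}s>0$. Thus the right side of (21) is analytic for $\operatorname{Re}s>\max(0,r-1)$, and (21) holds throughout that region. Integrate it against $g$ and apply Fubini's theorem. ∎

**Proof of Theorem 2.** Write $c=c_n$ and $s=\hat r_n$. Fourier inversion gives $\|k_c^{(j)}\|_\infty\lesssim c^{j+1}$ uniformly in $j\ge-1$, where $k_c^{(-1)}$ is the primitive of $k_c$. Also

$$\sum_{j\ge0}(j+1)c^{j+1}/j!\lesssim n^{1/4}(\log n)^2.$$

By Lemma 2, $\hat g_n$ and $\hat G_n$ are bounded by a multiple of this quantity. Hence $A_n^c$ contributes $O(1/n)$ to both risks.

On $A_n$ we have $0\le r-s\lesssim\varepsilon_n$, and (18) shows that Lemma 3 applies. Consequently $\sum_xK_{n,s}(x,\cdot)f_{r,g}(x)=k_c*T_{r,s}g$. Since (15) holds for all $s$ simultaneously,

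$$\|\hat g_n-k_c*T_{r,s}g\|_\infty+\|\hat G_n-k_c^{(-1)}*T_{r,s}g\|_\infty\lesssim n^{1/4}(\log n)^2\delta_n\lesssim n^{-1/5}.$$

The bound for $\hat g_n$ follows from the second inequality in (20) and Lemma 1(ii). The bound for $\hat G_n$ follows from the first inequality in (20), the boundedness of $k_c^{(-1)}$, the identity $k_c^{(-1)}*g=k_c*G$, and Lemma 1(ii). ∎

## Appendix II. Proofs of the Lower Bounds

Let $s=r^*$ and $r=s-\Delta$ with $\Delta>0$ small, and let $U$ have density $b_{r,s}$. For large finite $m$, let $V$ be as in Section 4. For $m=\infty$, let $V=U$.

We use the following facts about the Gauss rule (Szegő (1975), Sections 3.3, 3.4 and 4.21). Its weights are positive, and $EV^j=EU^j$ for $j<2m$. Its nodes $v_i\in(0,1)$ are the zeros of

$${}_2F_1(-m,m+s-1;r;u)=1-m(m+s-1)u/r+\cdots.$$

It follows that $\sum1/v_i=m(m+s-1)/r$, so $V\gtrsim m^{-2}$. Also $EF(V)\le EF(U)$ whenever $F^{(2m)}\ge0$ on $[0,1]$, because the Hermite interpolant of $F$ at the nodes then lies below $F$.

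The proof of the next lemma is given at the end of this appendix.

**Lemma 4.** *Fix a $C^\infty$ function $g_0$ with compact support in $(0,1)$, and let $\xi=ED_Vg_0-g_0$.*

(i) *For $0<\theta<1$ and $0\le j\le\alpha'+1$,*

$$|\xi^{(j)}(\theta)|\lesssim\Delta\theta^{r-1-j}. \tag{22}$$

(ii) *If $s<a$, then $|\xi|_{\alpha,p}\lesssim\Delta m^{2(a-r)}$. If $s=a$, then $|\xi|_{\alpha,p}\lesssim\Delta^\zeta m^{2\Delta}$ for some $\zeta=\zeta(\alpha,p)>0$. If $s>a$ and $m=\infty$, then $|\xi|_{\alpha,p}\lesssim\Delta$.*

(iii) *As $\Delta\to0$, with $m\to\infty$ or $m=\infty$, $\xi/\Delta$ converges pointwise on $(0,1)$ and in $L^1$ to*

$$\mathcal Lg_0=\int_0^1\frac{D_ug_0-g_0}{1-u}\,u^{s-1}\,du.$$

**Proof of Theorem 3.** For $r^*\le a$ the upper bounds are Theorems 1 and 2, and consistency implies identifiability. For $r^*>a$ the upper bounds are trivial, since $\Omega$ has finite diameter for all three losses.

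For the lower bounds we use Le Cam's two-point argument. If two points of $\Omega$ give probability functions at $\ell^1$-distance $O(n^{-2})$, the laws of the samples are at total variation distance $o(1)$. Each minimax risk is then at least $1/2-o(1)$ times the corresponding distance between the two points.

*Step 1. Choose $g_0$.* Fix a compact interval $I=[\theta_2,\theta_3]\subset(0,1)$ with $\int_I|w|>0$. Condition (4) persists when $g_0$ is mixed with a small proportion of another smooth compactly supported density. We may therefore assume that $g_0>0$ on $I$.

Now mix in a small proportion $\eta$ of such a density $g_{00}$ supported to the right of $I$. We have $\mathcal Lg_{00}>0$ on $(0,\theta_3]$. As $\mathcal L$ is linear, for all but at most two values of $\eta$ the resulting $g_0$ satisfies

$$\|w\,\mathcal Lg_0\|_1>0,\qquad\Big\|w(\theta)\int_0^\theta\mathcal Lg_0\Big\|_1>0.$$

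By Lemma 4(iii), for small $\Delta$ and large $m$ the density $g_1=g_0+\xi$ of (13) then satisfies

$$\|w(g_1-g_0)\|_p\gtrsim\Delta,\qquad\|w(G_1-G_0)\|_p\gtrsim\Delta. \tag{23}$$

*Step 2. The case $r^*>a$.* Take $m=\infty$ and a small fixed $\Delta$. Lemma 4(ii) gives $g_1\in\mathcal G$, and (7) gives $f_{s,g_1}=f_{r,g_0}$. So the model is not identifiable, and by (23) all three risks are bounded away from zero.

*Step 3. The term $\varepsilon_n$ for $r^*\le a$.* Let $\theta_1<1$ be the right endpoint of the support of $g_0$, and put $\rho=(1+\theta_1)/2$. There is a filled ellipse with foci 0 and 1 on which $u\mapsto\phi_u(\theta)$ is analytic and bounded by $\rho$, for all $0\le\theta\le\theta_1$. On this ellipse $u\mapsto f_s(x|\phi_u(\theta))$ is analytic and bounded by $2^sq_s(x)\rho^x$.

By Bernstein's theorem on the approximation of analytic functions (DeVore and Lorentz (1993), Chapter 7), this function is within $O\{q_s(x)\rho^xe^{-\tau m}\}$ of a polynomial of degree less than $2m$ on $[0,1]$. Here $\tau>0$ depends only on the ellipse. By (7) and the matching of moments,

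$$\sum_x|f_{s,g_1}(x)-f_{r,g_0}(x)|\lesssim e^{-\tau m}\le n^{-2}$$

for $m=\lceil A\log n\rceil$ with $A$ large.

If $s<a$, take $\Delta=\kappa m^{-2(a-s)}$ with $\kappa>0$ small. Then $m^{2\Delta}\to1$ and $|\xi|_{\alpha,p}\lesssim\kappa$. If $s=a$, take $\Delta=(\zeta/4)\log\log m/\log m$. Then $|\xi|_{\alpha,p}\lesssim\Delta^\zeta(\log m)^{\zeta/2}\to0$. In both cases $g_1\in\mathcal G$ and $\Delta\asymp\varepsilon_n$. By (23), all three risks are $\gtrsim\varepsilon_n$.

*Step 4. The known-index terms.* Loh and Zhang (1996) prove these bounds for unit weight. The following argument covers every $w$. Parametrize $I$ by $\theta=\theta_2+(\theta_3-\theta_2)\sin^2(y/2)$, $0\le y\le\pi$. With $N=2m+2l$, put

$$\xi_0(\theta)=\kappa m^{-\alpha}\sin^{2l-1}(y)\cos(Ny)/C_s(\theta)\quad\text{on }I,$$

and $\xi_0=0$ elsewhere. Each differentiation in $\theta$ costs a factor $O(m)$ and at most two powers of $\sin y$. Hence $\xi_0\in C^{\alpha'+1}(\mathbb R)$ and $\|\xi_0^{(j)}\|_\infty\lesssim\kappa m^{j-\alpha}$ for $j\le\alpha'+1$. This gives $|\xi_0|_{\alpha,p}\lesssim\kappa$.

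The measure $d\theta$ is proportional to $\sin y\,dy$, and $\theta^x\sin^{2l}y$ is a cosine polynomial of degree $x+2l$. Therefore $f_{s,\xi_0}(x)=0$ for $x<2m$. For $A$ large,

$$\Big|\int\xi_0\Big|\le\sum_x|f_{s,\xi_0}(x)|\lesssim\sum_{x\ge2m}q_s(x)\theta_3^x\lesssim n^{-2}.$$

So for small $\kappa$, the function $g_2=(g_0+\xi_0)/(1+\int\xi_0)$ belongs to $\mathcal G$, and $f_{s,g_2}$ is within $O(n^{-2})$ of $f_{s,g_0}$ in $\ell^1$.

Two integrations by parts show that on $I$ the primitive of $\xi_0$ is a nonzero constant multiple of

$$m^{-\alpha}\{N^{-1}\sin^{2l}(y)\sin(Ny)/C_s(\theta)+O(N^{-2})\}.$$

Using $|\cos|\ge\cos^2$, $|\sin|\ge\sin^2$ and the Riemann–Lebesgue lemma, we get $\|w(g_2-g_0)\|_1\gtrsim m^{-\alpha}$ and $\|w(G_2-G_0)\|_1\gtrsim m^{-\alpha-1}$. The $L^p$ norms are at least as large. ∎

**Proof of Lemma 4.** For $0<t\le1$, the function $(1-u)(u+t)^{1-l}$ has nonnegative derivatives of even order on $[0,1]$. Also $(1-u)b_{r,s}(u)\lesssim\Delta u^{r-1}$ and $l-1\ge r+1$. Therefore

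$$E\big[(1-V)\min\{1,(t/V)^{l-1}\}\big]\lesssim\Delta\int_0^1\Big(\frac t{u+t}\Big)^{l-1}u^{r-1}du\lesssim\Delta t^r, \tag{24}$$

and the same bound holds for $U$.

A direct calculation gives

$$D_ug_0(\theta)=u^{-1}\sigma(u,\theta/u),\qquad\sigma(u,y)=\frac{g_0(y/\{1+(1-u)y\})}{\{1+(1-u)y\}^2}I\{y>0\}. \tag{25}$$

The function $\sigma$ is smooth on $[0,1]\times\mathbb R$, and it vanishes unless $y$ lies in a fixed interval $[y_0,y_1]\subset(0,\infty)$. In particular, for finite $m$, $\xi$ vanishes below some $t_0\asymp m^{-2}$.

(i) Let $\theta\le y_0/2$. Then $g_0$ vanishes near $\theta$. Moreover $(D_ug_0)^{(j)}(\theta)$ is $O(\theta^{-1-j})$ and vanishes unless $\theta/y_1\le u\le\theta/y_0\le1/2$. So (22) follows from (24). For $\theta>y_0/2$, $(D_ug_0)^{(j)}(\theta)$ is uniformly Lipschitz in $u\in(0,1]$, so $|\xi^{(j)}(\theta)|\lesssim E(1-V)=\Delta/s$.

(iii) Each moment of the measure $\Delta^{-1}(1-u)P\{V\in du\}$ converges to the corresponding moment of $u^{s-1}du$. Hence the measures converge weakly on $[0,1]$. For fixed $\theta\in(0,1)$, the function $\{D_ug_0(\theta)-g_0(\theta)\}/(1-u)$ extends continuously to $[0,1]$. This gives pointwise convergence, and (22) provides an integrable majorant.

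(ii) Splitting the line at $\theta=t$ gives

$$\|\xi^{(\alpha')}(\cdot+t)-\xi^{(\alpha')}\|_p\le2\|\xi^{(\alpha')}I_{(0,2t)}\|_p+t\,\|\xi^{(\alpha'+1)}I_{(t,\infty)}\|_p. \tag{26}$$

We use (22) in the form $|\xi^{(j)}|\lesssim\Delta\,\theta^{r-a}\theta^{\alpha-j-1/p}$.

Suppose first that $s>a$, $m=\infty$ and $r\ge(a+s)/2$. The derivatives of order less than $\alpha'$ tend to zero at the origin, so the weak and classical derivatives of order $\alpha'$ agree. Both terms in (26) are $O(\Delta t^{\alpha''})$. For the second, use $\theta^{\alpha''-1}\le t^{\alpha''-1}$ on $(t,1)$ and the boundedness of $\theta^{r-a-1/p}$ in $L^p(0,1)$.

Now let $s\le a$, and put $\beta=a-r+1-\alpha''>0$. Since $\xi$ vanishes below $t_0$, the first term in (26) is $\lesssim\Delta t_0^{r-a}t^{\alpha''}$. The second is

$$\lesssim\Delta\beta^{-1/p}\,t\max(t,t_0)^{-\beta}\le\Delta\beta^{-1/p}t_0^{r-a}t^{\alpha''}.$$

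Thus $|\xi|_{\alpha,p}\lesssim\Delta m^{2(a-r)}(1+\beta^{-1/p})$. This settles the case $s<a$. It also settles $s=a$, with $\zeta=1$ if $\alpha$ is not an integer, and with $\zeta=1-1/p$ if $\alpha$ is an integer and $p>1$.

There remains the case in which $p=1$ and $s=a=\alpha$ is an integer, where cancellation is needed. We show that $\|\xi^{(\alpha)}\|_1\lesssim\Delta m^{2\Delta}$, which gives $\zeta=1$. By (22) it suffices to consider $t_0\le\theta\le y_0/2$. There $\xi^{(\alpha)}(\theta)=E(1-V)\Psi(V)$, where $\Psi(u)=(D_ug_0)^{(\alpha)}(\theta)/(1-u)$.

The function $y\mapsto\Psi(\sin^2y)$ has Lipschitz constant $O(\theta^{-\alpha-3/2})$, and it vanishes when $|\sin y|>(\theta/y_0)^{1/2}$. Convolve it over the period $[-\pi/2,\pi/2]$ with the probability density proportional to $J_{\lfloor m/l\rfloor}(\sin^2y)$. By (16) this density is $O\{m(1+m|y|)^{-2l}\}$. The result is $Q(\sin^2y)$ for a polynomial $Q$ of degree less than $m$, and

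$$|\Psi(u)-Q(u)|\lesssim\frac{\theta^{-\alpha-3/2}}m\Big\{1+m\big(\sqrt u-\sqrt{\theta/y_0}\big)_+\Big\}^{2-2l}\lesssim\frac{\theta^{-\alpha-3/2}}m\min\{1,(\theta/u)^{l-1}\}.$$

The last step uses $m\gtrsim\theta^{-1/2}$. Since $r=\alpha-\Delta$, the matching of moments and (24) give

$$|E(1-V)\Psi(V)-E(1-U)\Psi(U)|\lesssim\Delta m^{-1}\theta^{-3/2-\Delta}. \tag{27}$$

Substituting $u=\theta/y$ in (25) shows that $ED_Ug_0(\theta)=\Delta\theta^{r-1}\chi(\theta)$, where

$$\chi(\theta)=\frac{\Gamma(s)}{\Gamma(r)\Gamma(1+\Delta)}\int_{y_0}^{y_1}y^{-r}\sigma(\theta/y,y)(1-\theta/y)^{\Delta-1}dy.$$

Each derivative of $\chi$ is bounded on $[0,y_0/2]$, uniformly in $\Delta$. The derivative of $\theta^{r-1}$ of order $\alpha$ contains the factor $r-\alpha=-\Delta$. By Leibniz's rule,

$$|E(1-U)\Psi(U)|=|(ED_Ug_0)^{(\alpha)}(\theta)|\lesssim\Delta^2\theta^{-1-\Delta}+\Delta\theta^{-\Delta}. \tag{28}$$

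The integrals of (27) and (28) over $(t_0,1)$ are both $O(\Delta m^{2\Delta})$. ∎

## Appendix III. Proof for the Hyper-Poisson Family

In this appendix $\phi_u(\theta)=u\theta$, so that $D_uh(\theta)=u^{-1}h(\theta/u)$. Lemma 1, the inequalities (20) and Lemma 4 remain valid with the same proofs. Indeed, they use only that $\phi_u'\ge u$, that $\phi_u^{-1}$ is smooth in $u\in[1/2,1]$, and the representation (25), which now holds with $\sigma(u,y)=g_0(y)$.

The function $C_r(\theta)$ is smooth on $[r_-,r_+]\times[0,1]$ and takes values in $(0,1]$. For $g$ vanishing outside $[0,1]$ we have $\|g^{(j)}\|_p\le|g|_{\alpha,p}$ for $j\le\alpha'$. So, by Leibniz's rule, multiplication by $C_r$ or $1/C_r$ changes $|g|_{\alpha,p}$ by at most a constant factor. The nesting is now reversed: if $r<s$ and $U$ has density $b_{r,s}$, then $EU^x=(r)_x/(s)_x$, and hence

$$f_{s,g}(x)=q_r(x)\int\theta^x\,ED_U(C_sg)(\theta)\,d\theta. \tag{29}$$

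**Proof of Theorem 4.** *Upper bounds.* We may assume $r^*\le a$. Estimate $(r,g)$ by any point of $\Omega$ whose probability function is within $d$-distance $\delta_n$ of $f_n$, and by a fixed point of $\Omega$ if there is none. The losses are bounded and $P(A_n^c)\le2n^{-2}$. It therefore suffices to bound the distances between points $(r,g)$ and $(s,g_1)$ of $\Omega$ with $r\le s$ and $d(f_{r,g},f_{s,g_1})\le2\delta_n$.

Put $\Delta=s-r$, $h=C_rg$, $h_1=C_sg_1$ and $\tilde h=T_{r,s}h_1$. Let $N=\lfloor L_n/8\rfloor$. For $j\le N$ we have $1/q_r(j)\le n^{1/8+o(1)}$, so (29) gives

$$\Big|\int\theta^j(h-\tilde h)\Big|\le4\delta_n/q_r(j)\le n^{-1/3}. \tag{30}$$

As in (17), $\int_0^t\tilde h\gtrsim\Delta t^r$ for $t\le1$. Apply (30) to $J_m$ with $m=\lfloor N/l\rfloor$, noting that $6^N=n^{o(1)}$. This gives

$$\Delta\lesssim m^{-2(a-r)}=m^{-2(a-s)}m^{-2\Delta}.$$

As in the proof of Theorem 1, it follows that $\Delta\lesssim\varepsilon(L_n)$.

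Next let $c=N/e^2$. Expanding $k_c(\theta-y)$ and its primitive in powers of $y$, and using (30), we obtain

$$\|k_c*(h-\tilde h)\|_\infty+\|k_c^{(-1)}*(h-\tilde h)\|_\infty\lesssim n^{-1/3}ce^c+\sum_{j>N}\frac{c^{j+1}}{j!}\lesssim ce^{-N}.$$

Lemma 1(ii) and (20) now yield

$$\|h-h_1\|_p\lesssim\Delta+c^{-\alpha},\qquad\|(H-H_1)I_{(0,1)}\|_p\lesssim\Delta+c^{-\alpha-1}.$$

Finally, $g-g_1=(h-h_1)/C_r+h_1(1/C_r-1/C_s)$, and the second term is $O(\Delta)$ in $L^p$. This gives the bound for densities. Integrating the first term by parts gives the bound for distribution functions. Identifiability follows from consistency.

*Lower bounds.* Let $s=r^*$, $r=s-\Delta$ and $V$ be as in Appendix II. Take $m=\lceil2L_n\rceil$ if $s\le a$, and $m=\infty$ otherwise. Put

$$h_0=C_sg_0,\qquad\xi=ED_Vh_0-h_0,\qquad g_1=(h_0+\xi)/(ZC_r),$$

where $Z$ makes $g_1$ a density. By (29), $Zf_{r,g_1}(x)=f_{s,g_0}(x)$ for $x<2m$. Both sides are at most $q_r(x)$ for every $x$, and $\sum_{x\ge2m}q_r(x)=O(n^{-2})$. Hence $Z=1+O(n^{-2})$, and $f_{r,g_1}$ is within $O(n^{-2})$ of $f_{s,g_0}$ in $\ell^1$. For $m=\infty$ we have $Z=1$ and the two laws coincide.

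Now $Zg_1-g_0=\xi/C_r+g_0(C_s/C_r-1)$. By Lemma 4(ii), the choices of $\Delta$ in Steps 2 and 3 of Appendix II put $g_1$ in $\mathcal G$, and they give $\Delta\asymp\varepsilon(L_n)$. By Lemma 4(iii), $(Zg_1-g_0)/\Delta$ converges in $L^1$ to

$$\mathcal L(C_sg_0)/C_s+g_0\,\partial_s\log C_s.$$

This expression is linear in $g_0$, and it is positive on $(0,\theta_3]$ for a density supported to the right of $I$. Step 1 therefore applies and yields (23). Thus all three risks are $\gtrsim\varepsilon(L_n)$, and the model is not identifiable when $r^*>a$.

Step 4 applies with $m=\lceil2L_n\rceil$, because $\sum_{x\ge2m}q_s(x)=O(n^{-2})$. It gives the remaining terms $L_n^{-\alpha}$ and $L_n^{-\alpha-1}$. ∎
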